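# Optimal Quantum Agnostic Learning at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic PAC learning when the learner can run a quantum circuit that prepares the data distribution, as well as its inverse. For a class of VC-dimension $d$ whose best hypothesis has error at most $\tau$, we give a learner that reaches excess error $\varepsilon$ with probability $1-\delta$ using
$$O\left((d+\ln(1/\delta))\,\frac{(\tau+\varepsilon)^{3/2}}{\varepsilon^2}\right)$$
queries. We prove a matching lower bound whenever $d\ge C\ln(2+\tau/\varepsilon)$ and $\delta\ge 2^{-d}$. In this range the optimal quantum cost is therefore $\Theta(\sqrt{\tau+\varepsilon})$ times the optimal classical cost. We also show that, in the worst case, proper learners obtain none of this saving.

## 1 Introduction

In agnostic PAC learning, the learner must predict almost as well as the best hypothesis in a given class, with no assumption on the labels. We consider this task when the data is produced by a quantum circuit.

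**Definition 1.** Let $\mathcal X$ be a finite set and let $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ have VC-dimension at most $d$, where $d\ge1$. For a distribution $\mathcal D$ on $\mathcal X\times\{-1,1\}$, write $L(f)=\Pr_{\mathcal D}[f(x)\ne y]$ and $L^*=\min_{h\in\mathcal H}L(h)$. A unitary $U$ *prepares* $\mathcal D$ if
$$U|0\rangle=\sum_{x,y}\sqrt{\mathcal D(x,y)}\,|x,y\rangle .$$
A *query* is one application of $U$ or $U^\dagger$. A quantum algorithm is a *$(\tau,\varepsilon,\delta)$-learner* for $\mathcal H$ if, for every $\mathcal D$ with $L^*\le\tau$ and every $U$ preparing it, it outputs with probability at least $1-\delta$ a classifier $f$ with $L(f)\le L^*+\varepsilon$. It is *proper* if its output is always in $\mathcal H$.

With classical examples, the optimal sample complexity is
$$\Theta\left((d+\ln(1/\delta))\,\frac{\tau+\varepsilon}{\varepsilon^2}\right).\tag{1}$$
Hanneke (2016) proved the upper bound for $\tau=0$. After progress by Hanneke, Larsen and Zhivotovskiy (2024), it was proved for all $\tau$ by Engelund Mathiasen, Qian and Zhivotovskiy (2026).

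Copies of the state $U|0\rangle$ do not improve the realizable or the worst-case agnostic rate (Arunachalam and de Wolf, 2018). Neither does access to $U$ without its inverse (Isogai, Yoshida and Murao, 2026). With both $U$ and $U^\dagger$ there is an improvement. For $\tau=0$, Salmon, Strelchuk and Gur (2024) gave a learner making $O((d+\ln(1/\delta))\ln^9(1/\varepsilon)/\sqrt\varepsilon)$ queries, and showed that $\Omega(d/\sqrt\varepsilon)$ are needed. Chatterjee (2026) surveys these models.

The learner of Salmon et al. relies on the labels being realizable, and we know of no published bound in their model that depends on the noise level. We address two questions.

1. How much of the quantum speedup remains when the best hypothesis has error $\tau>0$?
2. Can the speedup be obtained by a learner that outputs a member of $\mathcal H$?

Amplitude estimation evaluates one good hypothesis to accuracy $\varepsilon$ with about $\sqrt{\tau+\varepsilon}/\varepsilon$ queries, so one might expect a quadratic speedup at every noise level. Our main result shows that the rate is different.

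**Theorem 1 (Summary of Theorems 3 and 4).** *Every class of VC-dimension at most $d$ has a $(\tau,\varepsilon,\delta)$-learner that makes*
$$O\left((d+\ln(1/\delta))\,\frac{(\tau+\varepsilon)^{3/2}}{\varepsilon^2}\right)$$
*queries. Conversely, let $\tau\le1/2$, $\varepsilon\le1/16$ and $d\ge C\ln(2+\tau/\varepsilon)$. Then some class of VC-dimension at most $d$ requires $\Omega(d(\tau+\varepsilon)^{3/2}/\varepsilon^2)$ queries, even for $\delta=1/2$.*

This answers the first question up to a universal constant in the stated range, for all $2^{-d}\le\delta\le1/2$. Two special cases illustrate the rate.

**Relative accuracy.** For $0<\xi\le1$, excess error $\xi\tau$ costs $\Theta(d/(\xi^2\sqrt\tau))$ queries, against $\Theta(d/(\xi^2\tau))$ classical examples. The dependence on $\tau$ improves quadratically, and the dependence on $\xi$ does not improve.

**The two extremes.** For all $\tau=O(\varepsilon)$ the cost is $\Theta(d/\sqrt\varepsilon)$. Thus the speedup of Salmon et al. tolerates noise of order $\varepsilon$ and needs no logarithmic factors. For constant $\tau$ and $d$ at least logarithmic in $1/\varepsilon$, the cost is $\Theta(d/\varepsilon^2)$, the same as with classical examples.

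The answer to the second question is negative.

**Theorem 2 (Summary of Theorem 5).** *Let $\tau\le1/2$, $\varepsilon\le1/16$ and $d\ge C\ln(1/\varepsilon)$. For some class of VC-dimension at most $d$, every proper $(\tau,\varepsilon,1/2)$-learner makes $\Omega(d(\tau+\varepsilon)/\varepsilon^2)$ queries.*

Classically, empirical risk minimization (ERM) is proper and is within a logarithmic factor of (1). In the quantum model, properness can cost a factor of order $1/\sqrt{\tau+\varepsilon}$.

## 2 High-level proof sketch

Amplitude amplification draws an example from a known region of mass about $\mu$ with $O(1/\sqrt\mu)$ queries. This is the only quantum step in our learner.

Suppose we hold a classifier $f$ with error at most $\beta$. Let $g^*$ be the set on which $f$ differs from the best hypothesis. If $f$ is worse than that hypothesis, then $g^*$ has mass at most $2\beta$.

If we knew a region of mass $O(\beta)$ containing $g^*$, we could run ERM inside it. This would take about $d(\beta/\varepsilon)^2$ examples at $1/\sqrt\beta$ queries each, which is the claimed bound when $\beta\approx\tau$. We find such a region only approximately, and compensate by using several scales.

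**Algorithm 1: High-level description of the learner.**

1. Start with any $f$ and with $\beta=1$.
2. For $j=1,2,\dots$, find a region of mass $O(4^j\beta)$ that contains the mistakes of $f$ in $g^*$, except for mass $O(4^{-j}\beta)$.
3. Split these regions into disjoint shells, and correct $f$ on each shell by a restricted ERM.
4. Repeat Steps 2 and 3 at constant relative accuracy for as long as $\beta$ can be halved. Then run them once more at accuracy $\varepsilon$.

In shell $j$, the mass grows by a factor $4^j$ and the relevant variance shrinks by the same factor. The query cost depends on the square root of the mass and linearly on the variance. The costs of the shells therefore decay geometrically.

## 3 Previous work and detailed proof sketch

### 3.1 Previous work

**Approach of Salmon, Strelchuk and Gur (2024).** They use Grover search to draw random mistakes of a classifier, and pass these to the counterexample learner of Głuch and Urbanke (2021). That learner repeatedly finds a hypothesis consistent with the mistakes it has seen. We also sample by amplitude amplification, but with noise such a hypothesis need not exist.

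**Recursive voting.** Schapire (1990) combines recursive calls on filtered distributions by a vote. Simon (2015) and Hanneke (2016) bound the error of a vote through the pairwise overlaps of its members' error regions. An overlap is small because one member is consistent with examples from the error region of the other.

Høgsgaard (2025) analyzes nested votes of ERMs trained on $O(d)$ examples by controlling the fraction of individual voters that are correct, as well as the outcome of the vote. Our procedure Prune uses both pairwise overlaps and this control of individual voters. Running ERM separately on parts of the domain appears in Hanneke, Larsen and Zhivotovskiy (2024).

**Recording quantum queries.** Zhandry (2019) describes a quantum query algorithm by a superposition of short records of its random input. Hamoudi and Magniez (2021) extend this to product distributions. Our lower bounds use a representation of this kind, together with the hybrid argument of Bennett et al. (1997) in the continuous-time form of Farhi and Gutmann (1998). Like Salmon et al., we put most of the mass on one uninformative point.

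### 3.2 Detailed proof sketch

The main difficulty is Step 2 of Algorithm 1. We can sample mistakes of $f$ and cover them greedily by sets $\{h\ne f\}$, but the chosen sets may have huge mass. Ruling out all sets of mass much larger than $\beta$ by ordinary sampling would cost about $d/\beta$ queries.

Prune avoids this cost by testing sets only inside regions it has already constructed. Each node of its recursion tree calls its children in turn. After each call it discards the sets that are heavy in the returned region, so later regions overlap that region very little.

The node keeps the points that lie in at least two child regions and in most of the covers below it. A point is lost only if at least a quarter of those covers miss it. This constant does not depend on the depth, and so no factor $\ln(1/\beta)$ appears.

A second difficulty is that a greedy cover can overfit. For a cover by $b^2$ sets, uniform convergence at accuracy $\beta/b^2$ takes about $db^4$ mistakes, times logarithms. At the last scale this exceeds our budget.

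We therefore use two passes. The first uses $b^2$ sets at the coarser accuracy $\beta/b$. It leaves so little uncovered that the second, at accuracy $\beta/b^2$, needs only $b$ sets. Each pass takes about $db^3$ mistakes.

For the lower bounds, the data is a noisy copy of an unknown word $w$ from a random code. Random tags attached to the examples let us approximate the learner's state by a superposition of records. We compare this state with a single ideal state that does not depend on $w$, after deleting the records that strongly favor $w$. Any short record strongly favors only a few words, so the deletion is negligible on average over $w$.

**Summary of our contribution.** We determine the joint dependence of the query complexity on $d$, $\tau$ and $\varepsilon$, and we separate proper from improper learning by a polynomial factor.

**Limitations.** We count only queries. The classical part of our learner searches through $\mathcal H$ and need not be efficient. We do not claim optimality when $d<C\ln(2+\tau/\varepsilon)$ or when $\ln(1/\delta)$ is much larger than $d$.

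**Structure of the paper.** Section 4 sets up notation. Section 5 proves the upper bound using subroutines that are analyzed in Sections 6 and 7. Section 8 derives both lower bounds from a decoding lemma, which is proved in Section 9. Two routine proofs are in the appendices.

## 4 Notation and Preliminaries

All implicit constants are universal. We take $0<\delta\le1/2$ and write $d_\delta=d+\ln(1/\delta)$. When we measure a set $B\subseteq\mathcal X$, we identify it with $B\times\{-1,1\}$.

If a family has VC-dimension $v\ge1$, then the sets obtained from $r$ of its members by a fixed Boolean operation have VC-dimension $O(vr\ln(2r))$. This follows from Sauer's lemma. We also use the following bound.

**Lemma 1 (Li, Long and Srinivasan, 2001; see Har-Peled and Sharir, 2011).** *Let $\mathcal F$ have VC-dimension at most $v$, and let $p,a,\delta\in(0,1/2]$. Draw at least $C(v\ln(1/p)+\ln(1/\delta))/(a^2p)$ independent points from a distribution $\pi$. With probability at least $1-\delta$, their empirical distribution $\hat\pi$ satisfies $|\hat\pi(B)-\pi(B)|\le a\max\{\pi(B),p\}$ for all $B\in\mathcal F$.*

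Combining this with amplitude amplification gives our sampling routine. The proof is in Appendix A.

**Lemma 2.** *Let $A\subseteq\mathcal X\times\{-1,1\}$, and let $\mathcal F$ be a family of subsets of $\mathcal X\times\{-1,1\}$ with VC-dimension at most $v$, where $v\ge1$. Let $0<\eta\le\min\{\mu,1\}$ and $0<a\le1/2$. There is a procedure $\mathrm{Sketch}(A,\mu,\eta,a,\mathcal F,\delta)$ that makes*
$$O\left(\frac{\sqrt\mu}{a^2\eta}\big(v\ln(2\mu/\eta)+\ln(1/\delta)\big)\right)$$
*queries and returns a measure $\hat\nu$ of total mass at most $\mu$.*

*If $\mathcal D(A)\le\mu$, then there is a $\kappa\in[1/25,1]$ such that the measure $\nu(B)=\kappa\mathcal D(B\cap A)$ satisfies, with probability at least $1-\delta$,*
$$|\hat\nu(B)-\nu(B)|\le a\max\{\nu(B),\eta\}\qquad\text{for all }B\in\mathcal F.\tag{2}$$

Since $a\le1/2$, inequality (2) implies
$$\hat\nu(B)\le2\max\{\mathcal D(B\cap A),\eta\},\tag{3}$$
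$$\nu(B)\le2\max\{\hat\nu(B),\eta\},\qquad \mathcal D(B\cap A)\le50\max\{\hat\nu(B),\eta\}.\tag{4}$$

Each call to Sketch uses fresh registers, so Lemma 2 holds conditionally on the past. In each proof we check that the assumptions of a call hold if all earlier calls succeeded. The probability of any failure is then at most the sum of the confidence parameters.

**Corrections of a classifier.** Given $f$ with $L(f)\le\beta\le1$, let
$$\mathcal G=\big\{\{x:h(x)\ne f(x)\}:h\in\mathcal H\big\}\cup\{\emptyset\}.$$
This family has VC-dimension at most $d+1$. For $B\subseteq\mathcal X$, define
$$Q(B)=\Pr[x\in B],\qquad P(B)=\Pr[x\in B,\ y\ne f(x)],\qquad \gamma(B)=2P(B)-Q(B).$$
Flipping $f$ on $B$ lowers its error by exactly $\gamma(B)$. The function $\gamma$ is additive, and $\gamma(B)\le P(B)\le\beta$.

Fix a maximizer $g^*$ of $\gamma$ over $\mathcal G$. Since $\gamma(g^*)\ge\gamma(\emptyset)=0$,
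$$Q(g^*)\le2\beta,\qquad L(f)-\gamma(g^*)=\min\{L^*,L(f)\}.\tag{5}$$

## 5 Optimal Quantum Agnostic Learner

The learner is built from the following subroutine, which we construct in Section 6.

**Lemma 3.** *For $K\ge1$ and $0<\beta\le1$, there is a procedure $\mathrm{Refine}(f,\beta,K,\delta)$ that makes $O(K^2d_\delta/\sqrt\beta)$ queries. If $L(f)\le\beta$, then with probability at least $1-\delta$ it returns $f'$ with*
$$L(f')\le\min\{L^*,L(f)\}+\beta/K.$$

**Algorithm 2: The learner, on input $\varepsilon$ and $\delta$.**

1. Let $f$ be any classifier and let $\beta\leftarrow1$.
2. While $\beta>\varepsilon$, do the following with $\delta_\beta=\delta\varepsilon/(8\beta)$.
   - Let $f'\leftarrow\mathrm{Refine}(f,\beta,400,\delta_\beta)$ and $A\leftarrow\{(x,y):y\ne f'(x)\}$.
   - Let $\hat\nu\leftarrow\mathrm{Sketch}(A,2\beta,\beta/200,1/2,\{A\},\delta_\beta)$.
   - If $\hat\nu(A)>\beta/100$, return $\mathrm{Refine}(f,\beta,\beta/\varepsilon,\delta/2)$.
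   - Otherwise set $f\leftarrow f'$ and $\beta\leftarrow\beta/2$.
3. Return $f$.

**Theorem 3.** *Let $0<\varepsilon<1$. For every $\mathcal D$ and every $U$ preparing it, with probability at least $1-\delta$, Algorithm 2 returns a classifier of error at most $L^*+\varepsilon$ and makes*
$$O\left(d_\delta\left(\frac{(L^*)^{3/2}}{\varepsilon^2}+\frac1{\sqrt\varepsilon}\right)\right)$$
*queries.*

The algorithm does not use a bound on $L^*$. Given a bound $\tau$, we can stop it when it exceeds the corresponding budget. This gives the worst-case query bound in Theorem 1.

*Proof.* The values of $\beta$ in the loop are distinct powers of two larger than $\varepsilon$. Hence $\sum_\beta\varepsilon/\beta<2$, and the confidence parameters sum to at most $\delta$. Assume that no call fails.

We claim that $L(f)\le\beta$ throughout. This holds at the start. If it holds at the start of an iteration, then Lemma 3 gives $L(f')\le2\beta$, so the call to Sketch is valid. If $\hat\nu(A)\le\beta/100$, then (4) gives $L(f')\le\beta/2$, which proves the claim. In particular, an output from Step 3 has error at most $\varepsilon$.

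Suppose instead that $\hat\nu(A)>\beta/100$. By (3), $L(f')>\beta/200$. Lemma 3 gives $L(f')\le L^*+\beta/400$, so $\beta<400L^*$. The last call to Refine returns a classifier of error at most $L^*+\varepsilon$. It makes
$$O(d_\delta\beta^{3/2}/\varepsilon^2)=O(d_\delta(L^*)^{3/2}/\varepsilon^2)$$
queries. All other calls together make
$$O\Big(\sum_{\beta>\varepsilon}\frac{d_\delta+\ln(\beta/\varepsilon)}{\sqrt\beta}\Big)=O(d_\delta/\sqrt\varepsilon)$$
queries. ∎

## 6 Properties of Refine

In Sections 6 and 7, we fix $f$ and $\beta$ with $L(f)\le\beta\le1$ and use the notation of Section 4. The next lemma supplies the regions of Algorithm 1. It is proved in Section 7.

**Lemma 4.** *Let $C_0=80000$. For every integer $b\ge1$, there is a procedure $\mathrm{Localize}(b,\delta)$ that makes $O(b^3\ln^2(2b)\,d_\delta/\sqrt\beta)$ queries. With probability at least $1-\delta$, it returns $R\subseteq\mathcal X$ with*
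$$Q(R)\le C_0b^2\beta,\qquad P(g^*\setminus R)\le C_0\beta/b^2.$$

*Proof of Lemma 3.* Let $J$ be the least integer with $4^J\ge2C_0K$. For $j=1,\dots,J$, let $R_j$ be the output of $\mathrm{Localize}(2^j,\delta2^{-j-1})$. Since $4^J=O(K)$, these calls make
$$O\big(K^{3/2}\ln^3(2K)\,d_\delta/\sqrt\beta\big)=O(K^2d_\delta/\sqrt\beta)$$
queries in total.

Define the shells $X_j=R_j\setminus\bigcup_{i<j}R_i$, and let $X_\infty$ be the rest of $\mathcal X$. Put
$$\mu_j=C_04^j\beta,\qquad e_j=\min\{\beta,\ C_04^{1-j}\beta\},\qquad \varepsilon_j=\frac{\beta}{4Kj^2}.$$
By Lemma 4,
$$Q(X_j)\le\mu_j,\qquad P(g^*\cap X_j)\le e_j,\qquad \gamma(g^*\cap X_\infty)\le P(g^*\setminus R_J)\le\frac\beta{2K}.\tag{6}$$
The minimality of $J$ gives $e_j\ge\beta/(2K)\ge\varepsilon_j$. Hence $a_j=\varepsilon_j/(400e_j)$ is at most $1/2$.

*Correcting one shell.* For $g\in\mathcal G$, write
$$g^-=\{(x,y):x\in g,\ y\ne f(x)\},\qquad g^+=\{(x,y):x\in g,\ y=f(x)\}.$$
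These sets form a family $\mathcal F$ of VC-dimension $O(d)$. Let
$$\hat\nu\leftarrow\mathrm{Sketch}(X_j,\mu_j,e_j,a_j,\mathcal F,\delta2^{-j-1}).$$
Call $g$ *admissible* if both $\hat\nu(g^-)$ and $\hat\nu(g^+)$ are at most $2e_j$. The empty set is admissible. Let $g_j$ maximize $\hat\nu(g^-)-\hat\nu(g^+)$ over admissible sets.

For admissible $g$, inequality (4) gives $\nu(g^\pm)\le4e_j$. By (2),
$$\big|\hat\nu(g^-)-\hat\nu(g^+)-\kappa\gamma(g\cap X_j)\big|\le8a_je_j.$$

Some admissible set has gain at least $\gamma(g^*\cap X_j)$ on $X_j$. If this gain is nonpositive, the empty set will do. If it is positive, then
$$\mathcal D((g^*)^+\cap X_j)<\mathcal D((g^*)^-\cap X_j)\le e_j,$$
so $g^*$ is admissible by (3). Comparing $g_j$ with this set gives
$$\gamma(g_j\cap X_j)\ge\gamma(g^*\cap X_j)-16a_je_j/\kappa\ge\gamma(g^*\cap X_j)-\varepsilon_j.\tag{7}$$

*The output.* Let $f'$ be $f$ flipped on $\bigcup_j(g_j\cap X_j)$. We have $\sum_j\varepsilon_j\le\beta/(2K)$. By (6), (7) and additivity,
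$$L(f')\le L(f)-\gamma(g^*)+\beta/K.$$
By (5), this is the required error bound. The confidence parameters sum to at most $\delta$.

*The cost.* Since $\ln(2\mu_j/e_j)=O(j)$, the sketch of shell $j$ makes
$$O\left(\frac{\sqrt{\mu_j}\,e_j}{\varepsilon_j^2}\,j\,d_\delta\right)=O\left(j^52^{-j}\,\frac{K^2d_\delta}{\sqrt\beta}\right)$$
queries. Summing over $j$ completes the proof. ∎

## 7 Properties of Localize and Prune

An *$\ell$-cover rule* is a map that assigns to each $W\subseteq\mathcal G$ a set $\mathrm{Cov}(W)$ which is a union of at most $\ell$ members of $W$. Evaluating the rule takes no queries.

**Lemma 5.** *There is a procedure $\mathrm{Prune}$ that takes $V\subseteq\mathcal G$, an $\ell$-cover rule and $\delta$, and makes $O(\sqrt{\ell/\beta}\,\ln(2\ell)\,d_\delta)$ queries. It returns a family $V'$, a region $R\subseteq\mathcal X$, and a list $W_1,\dots,W_m$ with $V'\subseteq W_t\subseteq V$ for all $t$. These have the following properties.*

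1. *Every $x\notin R$ lies outside $\mathrm{Cov}(W_t)$ for at least $m/4$ indices $t$.*
2. *If $g^*\in V$, then with probability at least $1-\delta$ we have $g^*\in V'$ and $Q(R)\le6400\,\ell\beta$.*

Integrating the first property gives, for every $B\subseteq\mathcal X$,
$$P(B\setminus R)\le4\max_tP(B\setminus\mathrm{Cov}(W_t)).\tag{8}$$
We first use Lemma 5 to construct Localize.

*Proof of Lemma 4.* Given a measure $\hat\nu$, a threshold $\lambda$ and a cap $\ell$, define the *greedy rule* as follows. Start with an empty union. Repeatedly add the first member of $W$, in a fixed order, whose uncovered part has $\hat\nu$-mass greater than $\lambda$. Stop when there is no such member, or when $\ell$ members have been added.

Let $\mathcal F_\ell$ be the family of sets $F\setminus F'$, where $F$ is a union of at most $b$ members of $\mathcal G$ and $F'$ is a union of at most $\ell$ members. For $\ell\ge b$, its VC-dimension is $O(d\ell\ln(2\ell))$. Let $A=\{(x,y):y\ne f(x)\}$, so that $\mathcal D(A)\le\beta$. We make four calls, each with confidence parameter $\delta/4$.

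*First pass.* Let
$$\hat\nu_1\leftarrow\mathrm{Sketch}(A,\beta,\beta/b,1/2,\mathcal F_{b^2},\delta/4).$$
Let $\mathrm{Cov}_1$ be the greedy rule for $\hat\nu_1$ with threshold $\beta/b^2$ and cap $b^2$. The total mass of $\hat\nu_1$ is at most $\beta$, so the cap is never reached.

Thus, for every $W$ and every union $F$ of at most $b$ members of $W$, we have $\hat\nu_1(F\setminus\mathrm{Cov}_1(W))\le\beta/b$. By (4),
$$P(F\setminus\mathrm{Cov}_1(W))\le50\beta/b.$$
This holds for all $W$ simultaneously.

Run Prune on $\mathcal G$ with the rule $\mathrm{Cov}_1$. It returns $V_1\ni g^*$ and $R'$ with $Q(R')\le6400b^2\beta$. Every family in its list contains $V_1$, so (8) gives
$$P(F\setminus R')\le200\beta/b\quad\text{for every union $F$ of at most $b$ members of $V_1$.}\tag{9}$$

*Second pass.* Let
$$\hat\nu_2\leftarrow\mathrm{Sketch}(A\setminus R',\beta,\beta/b^2,1/2,\mathcal F_b,\delta/4).$$
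Let $\mathrm{Cov}_2$ be the greedy rule for $\hat\nu_2$ with threshold $400\beta/b^2$ and cap $b$.

For $W\subseteq V_1$ the cap is not reached. Otherwise the union $F$ of the $b$ chosen sets would have $\hat\nu_2(F)>400\beta/b$, whereas (3) and (9) give $\hat\nu_2(F)\le400\beta/b$.

Hence, whenever $g^*\in W\subseteq V_1$, we have $\hat\nu_2(g^*\setminus\mathrm{Cov}_2(W))\le400\beta/b^2$. By (4),
$$P\big((g^*\setminus R')\setminus\mathrm{Cov}_2(W)\big)\le20000\beta/b^2.$$

Run Prune on $V_1$ with the rule $\mathrm{Cov}_2$. It returns $R''$ with $Q(R'')\le6400b\beta$, and every family in its list contains $g^*$. Output $R=R'\cup R''$. Then $Q(R)\le C_0b^2\beta$, and (8) with $B=g^*\setminus R'$ gives $P(g^*\setminus R)\le C_0\beta/b^2$.

*The cost.* The two sketches make
$$O\Big(\frac b{\sqrt\beta}\big(db^2\ln^2(2b)+\ln(1/\delta)\big)\Big)\quad\text{and}\quad O\Big(\frac{b^2}{\sqrt\beta}\big(db\ln^2(2b)+\ln(1/\delta)\big)\Big)$$
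queries. Each call to Prune makes $O(b\ln(2b)d_\delta/\sqrt\beta)$. All four costs are within the stated bound. ∎

We now define Prune. For $k\ge0$, set
$$N_k=2^{k+2},\qquad \eta_k=2^{2(k+1)^2}\beta,\qquad \mu_k=100N_k^2\,\ell\,\eta_k,\qquad \delta_k=\frac{\delta}{2^{k+1}N_0\cdots N_k}.$$
The procedure is $\mathrm{Prune}_0$ in the following recursion.

**Algorithm 3: $\mathrm{Prune}_k(V)$.**

1. If $\mu_k\ge1$, return the family $V$, the region $\mathrm{Cov}(V)$ and the one-entry list $(V)$.
2. For $i=1,\dots,N_k$:
   - Let $(V,R_i,\mathcal L_i)\leftarrow\mathrm{Prune}_{k+1}(V)$.
   - Let $\hat\nu\leftarrow\mathrm{Sketch}(R_i,\mu_{k+1},\eta_k,1/2,\mathcal G,\delta_k)$.
   - Let $V\leftarrow\{g\in V:\hat\nu(g)\le2\eta_k\}$.
3. Let $\mathcal L$ be the concatenation of $\mathcal L_1,\dots,\mathcal L_{N_k}$.
4. Let $R$ be the set of points that lie in at least two of the regions $R_i$, and also lie in $\mathrm{Cov}(W)$ for more than half of the entries $W$ of $\mathcal L$.
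5. Return $(V,R,\mathcal L)$.

*Proof of Lemma 5.* The recursion ends at the first depth $k^*$ with $\mu_{k^*}\ge1$. All calls at the same depth return lists of the same length. The current family only shrinks, which gives $V'\subseteq W_t\subseteq V$. For $k<k^*$ we have $\eta_k\le\min\{\mu_{k+1},1\}$, as Sketch requires.

*Property 1.* We show by downward induction that a point outside the region returned at depth $k$ is missed by at least a fraction
$$c_k=\frac12\prod_{i=k}^{k^*-1}(1-1/N_i)$$
of the covers in the returned list. This is clear at depth $k^*$.

For $k<k^*$, a point outside $R$ fails one of the two conditions in Step 4. If it fails the second, then at least half of the covers miss it. If it fails the first, then it lies outside at least $N_k-1$ child regions. The fraction of covers missing it is then at least $(1-1/N_k)c_{k+1}=c_k$.

Since $\sum_i1/N_i\le1/2$, we have $c_0\ge1/4$.

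*Property 2.* We show, in order of completion, that if no sketch has failed, then each call at depth $k$ keeps $g^*$ and returns a region of mass at most $\mu_k$. This is immediate at depth $k^*$.

Let $k<k^*$. Each child region has mass at most $\mu_{k+1}$, so the sketches in Step 2 are valid. By (5), $Q(g^*)\le2\beta\le\eta_k$. Thus (3) shows that $g^*$ passes every test. By (4), every $g$ that passes test $i$ satisfies $Q(g\cap R_i)\le100\eta_k$.

Now fix $i<j$. Every family $W$ in $\mathcal L_j$ consists of sets that passed test $i$. Hence
$$Q(\mathrm{Cov}(W)\cap R_i)\le100\ell\eta_k.$$
Every point of $R_j$ lies in more than half of these covers, so $Q(R_i\cap R_j)\le200\ell\eta_k$. Summing over the at most $N_k^2/2$ pairs gives $Q(R)\le\mu_k$. At the root, $\mu_0=6400\ell\beta$.

The calls at depth $k$ make $N_0\cdots N_k$ sketches in total. The probability of any failure is therefore at most $\sum_k\delta2^{-k-1}\le\delta$.

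*The cost.* We have
$$N_0\cdots N_k=2^{(k+1)(k+4)/2},\qquad \frac{\sqrt{\mu_{k+1}}}{\eta_k}=10\cdot2^{k+5-k^2}\sqrt{\ell/\beta}.$$
The logarithmic term in Lemma 2 is $O((k+1)^2\ln(2\ell)d_\delta)$. So depth $k$ costs at most
$$2^{-k^2/2+O(k+1)}\sqrt{\ell/\beta}\,\ln(2\ell)\,d_\delta$$
queries. The sum over $k$ converges, which gives the stated bound. ∎

## 8 Optimality of the Learner

Both lower bounds reduce to the same decoding problem. Its parameters are a bias $\theta\in(0,1]$, a density $\rho\in(0,1]$, an angle $\alpha\in(0,\pi/2]$ and an integer $d\ge C_1\ln(2/(\rho\theta))$. Put
$$n=2^d,\qquad s=\frac d{20\theta},\qquad k=\Big\lfloor\frac{c_0d}{\rho\theta^2}\Big\rfloor,\qquad c_0=\frac1{4\cosh40}.$$
We choose the universal constant $C_1$ so large that
$$\frac d{\rho\theta^2}\le n^{1/100},\qquad k\ge\frac{c_0d}{2\rho\theta^2},\tag{10}$$
and so that $n$ exceeds every absolute constant needed below. For $u,v\in\mathbb R^n$, write $\langle u,v\rangle=\frac1n\sum_iu(i)v(i)$.

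The first lemma provides the code. Its proof is in Appendix B.

**Lemma 6.** *There are $n$ distinct words in $\{-1,0,1\}^n$, with no zero entries if $\rho=1$, that have the following properties. Here $\mathbb E_w$ and $\Pr_w$ refer to a uniformly chosen word.*

*(a) Every word satisfies $|\langle w,w\rangle-\rho|\le n^{-2/5}$, and distinct words satisfy $|\langle w,w'\rangle|\le n^{-2/5}$.*

*(b) For all vectors $u_1,\dots,u_n$ in a Hilbert space, $\mathbb E_w\|\sum_iw(i)u_i\|^2\le n^{2/3}\sum_i\|u_i\|^2$.*

*(c) For every $I\subseteq[n]$ with $|I|\le k$ and every $y\in\{-1,1\}^I$, we have $\Pr_w[\sum_{i\in I}y_iw(i)>s-1]\le n^{-1/3}$.*

An input is a string $z=(z_1,\dots,z_n)$ with $z_i=(y_i,r_i)\in\{-1,1\}\times[n]$. Under the distribution $\pi_w$, all these variables are independent, each tag $r_i$ is uniform, and $\mathbb Ey_i=\theta w(i)$. We write $\pi_0$ for the uniform distribution.

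The query register contains orthonormal vectors $|\bot\rangle$ and $|i,y,r\rangle$, and $|\bot\rangle$ serves as the start state $|0\rangle$. Define
$$|\psi_z\rangle=\frac1{\sqrt n}\sum_i|i,y_i,r_i\rangle,\qquad B=|\psi_z\rangle\langle\bot|,\qquad U_z=\exp\big(\alpha(B-B^\dagger)\big).$$
Then $U_z|\bot\rangle=\cos\alpha\,|\bot\rangle+\sin\alpha\,|\psi_z\rangle$.

The second lemma says that few queries cannot produce an output tailored to the unknown word. It is proved in Section 9.

**Lemma 7.** *There is a universal $c_1\in(0,1]$ for which the following holds. Consider an algorithm that makes at most $c_1k/\alpha$ queries to $U_z$ and $U_z^\dagger$, possibly controlled, and returns an output $o$ from a finite set.*

*For each $o$, let $\mathrm{Win}(o)$ be a set of inputs. Suppose that, for every $o$, at most $16n^{2/3}$ words satisfy $\pi_w(\mathrm{Win}(o))>\exp(-n^{1/10})$. Then, for a uniform word $w$ and $z\sim\pi_w$, the probability that $z\in\mathrm{Win}(o)$ is at most $4n^{-1/5}$.*

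We can now prove both lower bounds. They hold even with controlled queries.

**Theorem 4.** *Let $0\le\tau\le1/2$, $0<\varepsilon\le1/16$ and $d\ge C_1\ln(2+\tau/\varepsilon)$. There is a class of $2^d$ hypotheses, and hence of VC-dimension at most $d$, for which every $(\tau,\varepsilon,1/2)$-learner makes $\Omega(d(\tau+\varepsilon)^{3/2}/\varepsilon^2)$ queries.*

*Proof.* Set $p=\tau+8\varepsilon\le1$, $\theta=8\varepsilon/p$, $\rho=1$ and $\sin\alpha=\sqrt p$. Since $2/\theta\le2+\tau/\varepsilon$, the condition on $d$ is met.

Let $\mathcal X=\{\bot\}\cup[n]^2$. For each word $w$, define $h_w(\bot)=1$ and $h_w(i,r)=w(i)$. Let $\mathcal D_z$ put mass $1-p$ on $(\bot,1)$ and mass $p/n$ on each example $((i,r_i),y_i)$. With the natural identification of basis vectors, $U_z$ prepares $\mathcal D_z$.

For any classifier $f$, put
$$\mathrm{cor}_z(f)=\frac1n\sum_iy_if(i,r_i).$$
Then $L(f)\ge p(1-\mathrm{cor}_z(f))/2$, with equality if $f(\bot)=1$. Let $\mathrm{Win}(f)=\{z:\mathrm{cor}_z(f)\ge\theta/2\}$.

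*A learner wins with probability at least $1/6$.* Under $\pi_w$, the error $L(h_w)$ has mean $p(1-\theta)/2=\tau/2$. By Markov's inequality it is at most $\tau$ with probability at least $1/2$. If $\tau=0$, it is zero almost surely.

By Hoeffding's inequality, $\mathrm{cor}_z(h_w)\ge3\theta/4$ except with probability $\exp(-n\theta^2/32)$. Both events therefore hold with probability at least $1/3$. For such $z$, the learner returns with probability at least $1/2$ a classifier with $L(f)\le L(h_w)+\varepsilon$. This implies
$$\mathrm{cor}_z(f)\ge3\theta/4-2\varepsilon/p=\theta/2.$$

*Lemma 7 applies.* Fix $f$, and let $\bar f(i)$ be the average of $f(i,r)$ over $r$. Under $\pi_w$, the mean of $\mathrm{cor}_z(f)$ is $\theta\langle w,\bar f\rangle$.

By Lemma 6(b), $\mathbb E_w\langle w,\bar f\rangle^2\le n^{-1/3}$. So at most $16n^{2/3}$ words have $\langle w,\bar f\rangle\ge1/4$. For every other word, Hoeffding's inequality and (10) give
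$$\pi_w(\mathrm{Win}(f))\le\exp(-n\theta^2/32)\le\exp(-n^{1/10}).$$

Since $4n^{-1/5}<1/6$, the learner must make more than $c_1k/\alpha$ queries. Using (10) and $\alpha\le\frac\pi2\sqrt p$, this number is
$$\Omega\big(d/(\theta^2\sqrt p)\big)=\Omega\big(dp^{3/2}/\varepsilon^2\big).\qquad∎$$

**Theorem 5.** *Let $0\le\tau\le1/2$, $0<\varepsilon\le1/16$ and $d\ge C_1\ln(1/\varepsilon)$. There is a class of $2^d$ hypotheses for which every proper $(\tau,\varepsilon,1/2)$-learner makes $\Omega(d(\tau+\varepsilon)/\varepsilon^2)$ queries.*

*Proof.* Set $\rho=\tau+8\varepsilon$, $\theta=8\varepsilon/\rho$ and $\alpha=\pi/2$. The condition on $d$ is met because $\rho\theta=8\varepsilon$. By (10), $\varepsilon\ge n^{-1/100}/8$, so in particular $n^{-2/5}\le\varepsilon/2$.

Let $\mathcal X=\{\bot\}\cup([n]\times\{-1,1\}\times[n])$. Let $h_w(i,y,r)=-1$ if $y=-w(i)$, and let $h_w=1$ everywhere else. Let $\mathcal D_z$ be uniform on the points $(i,y_i,r_i)$, all labeled $1$. Then $U_z$ prepares $\mathcal D_z$.

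Under $\pi_w$, the error $L(h_{w'})$ is an average of $n$ independent indicators, and its mean is
$$\big(\langle w',w'\rangle-\theta\langle w,w'\rangle\big)/2.$$
Let $\mathrm{Win}(h_{w'})=\{z:L(h_{w'})\le\rho/2-2\varepsilon\}$.

For $w\ne w'$, Lemma 6(a) shows that the mean is at least $\rho/2-\varepsilon$. Hence
$$\pi_w(\mathrm{Win}(h_{w'}))\le\exp(-2n\varepsilon^2)\le\exp(-n^{1/10}),$$
and Lemma 7 applies.

For $w=w'$, the mean is $\langle w,w\rangle(1-\theta)/2$. This is at most $0.55\tau$, and also at most $\rho/2-3.5\varepsilon$. By the inequalities of Markov and Hoeffding,
$$L(h_w)\le\min\{\tau,\ \rho/2-3\varepsilon\}$$
with probability at least $1/3$. A proper learner therefore wins with probability at least $1/6$. It must make more than
$$c_1k/\alpha=\Omega(d/(\rho\theta^2))=\Omega(d\rho/\varepsilon^2)$$
queries. ∎

## 9 Properties of the Decoding Problem

We regard the algorithm's state as a vector-valued function of $z$. For such a function $v$, and for $w$ a word or $0$, write
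$$\|v\|_w^2=\mathbb E_{z\sim\pi_w}\|v(z)\|^2.$$

**Records.** Let $\mathcal W$ be the space of functions $v=\sum_{I\subseteq[n]}v_I$ with two properties. Each $v_I$ depends only on $(z_i)_{i\in I}$. For every $i\in I$, it averages to zero over $r_i$ when all other variables are fixed. Averaging over a tag shows that the terms $v_I$ are orthogonal under every $\pi_w$.

A *record* is a pair $(I,y_I)$ with $y_I\in\{-1,1\}^I$. The *component* of $v$ at this record is $v_I$ times the indicator that the signs on $I$ equal $y_I$. Distinct components are orthogonal.

The *size* of the record is $|I|$, and its *$w$-score* is $\sum_{i\in I}y_iw(i)$. On the variables in $I$, the density of $\pi_w$ with respect to $\pi_0$ is
$$\prod_{i\in I}(1+\theta y_iw(i))\le e^{\theta\cdot\text{score}}.$$
Since $e^{\theta(s+1)}\le e^{d/20+1}\le n^{1/12}$, we obtain
$$\|v\|_w\le n^{1/24}\|v\|_0\quad\text{if all nonzero components of $v$ have $w$-score at most $s+1$.}\tag{11}$$

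Let $\chi_w$ be the projection that keeps the components of size at most $k$ and $w$-score at most $s$. It commutes with every operator on the algorithm's registers that does not depend on $z$.

**Adding and removing an entry.** We use the following notation.

- $e_i=|i,y_i,r_i\rangle\langle\bot|$, so that $B=n^{-1/2}\sum_ie_i$.
- $\bar e_i$ is the average of $e_i$ over $r_i$. It satisfies $\|\bar e_i\|=n^{-1/2}$ and $\|e_i-\bar e_i\|\le1$.
- $\Gamma_i$ projects the query register onto the span of the vectors $|i,\cdot,\cdot\rangle$.
- $M_iv=\sum_{I\ni i}v_I$.
- $E_i^w$ is expectation over $z_i$ under $\pi_w$.

Define operators on $\mathcal W$ by
$$\mathsf Av=\frac1{\sqrt n}\sum_i(e_i-\bar e_i)(1-M_i)v,\qquad \mathsf R_wv=\frac1{\sqrt n}\sum_iE_i^w\big[e_i^\dagger M_iv\big].$$
The operator $\mathsf A$ adds one entry to a record, and $\mathsf R_w$ removes one. Each changes every score by at most $1$.

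The summands of $\mathsf Av$ lie in the orthogonal ranges of the $\Gamma_i$, so $\|\mathsf Av\|_0\le\|v\|_0$. Moreover, $(1-M_i)v$ does not depend on $z_i$, and $M_iu$ averages to zero over $r_i$. In the inner product $(\cdot,\cdot)_0$ of $L^2(\pi_0)$ this gives, for $u,v\in\mathcal W$,
$$\big(u,(e_i-\bar e_i)(1-M_i)v\big)_0=\big(M_iu,e_i(1-M_i)v\big)_0=\big(E_i^0[e_i^\dagger M_iu],v\big)_0.$$
So $\mathsf R_0$ is the adjoint of $\mathsf A$ on $\mathcal W$.

On short records, these operators approximate $B$ and $B^\dagger$.

**Lemma 8.** *If $v\in\mathcal W$ has only components of size at most $k$, then*
$$\|Bv-\mathsf Av\|_w+\|B^\dagger v-\mathsf R_wv\|_w\le4\sqrt{(k+1)/n}\;\|v\|_w.$$

*Proof.* We have
$$Bv-\mathsf Av=\frac1{\sqrt n}\sum_ie_iM_iv+\frac1{\sqrt n}\sum_i\bar e_i(1-M_i)v.$$
Within each sum, the terms are orthogonal for every $z$. The first part has squared norm at most $\frac1n\sum_i\|M_iv\|_w^2\le\frac kn\|v\|_w^2$. The second has squared norm at most $\frac1n\|v\|_w^2$.

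Next put $u_i=e_i^\dagger v$, so that $\sum_i\|u_i\|_w^2\le\|v\|_w^2$. Then
$$B^\dagger v-\mathsf R_wv=\frac1{\sqrt n}\sum_i(1-E_i^w)u_i+\frac1{\sqrt n}\sum_i(E_i^we_i^\dagger)(1-M_i)v.$$
The operator $E_i^we_i^\dagger$ has norm at most $n^{-1/2}$ and vanishes on the orthogonal complement of the range of $\Gamma_i$. The second part therefore has norm at most $\frac1n\sum_i\|\Gamma_iv\|_w\le n^{-1/2}\|v\|_w$.

For the first part, each $u_i$ is a sum of functions of at most $k+1$ of the independent variables $z_j$. Its orthogonal Efron–Stein decomposition under $\pi_w$ is thus $u_i=\sum_{|J|\le k+1}u_{i,J}$. The operator $1-E_i^w$ keeps exactly the terms with $i\in J$. By Cauchy–Schwarz,
$$\Big\|\sum_i(1-E_i^w)u_i\Big\|_w^2=\sum_J\Big\|\sum_{i\in J}u_{i,J}\Big\|_w^2\le(k+1)\sum_i\|u_i\|_w^2\le(k+1)\|v\|_w^2.$$
Adding the four bounds proves the lemma. ∎

*Proof of Lemma 7.* Defer all measurements. The algorithm then starts from a fixed unit vector, alternates unitaries independent of $z$ with $q$ queries, and ends with a projective measurement $(\Pi_o)_o$.

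A query has the form $\exp(\alpha Z(B-B^\dagger))$. Here $Z$ acts on a control register, and its eigenvalues $1,-1,0$ select $U_z$, $U_z^\dagger$ or the identity. The true state $\Phi$ therefore evolves by
$$\Phi'=Z(B-B^\dagger)\Phi$$
for a total time $t=q\alpha\le c_1k$, interrupted by the fixed unitaries.

*The ideal state.* Let $T=Z(\mathsf A-\mathsf R_0)$. On $\mathcal W$ with the norm $\|\cdot\|_0$, this operator is skew-adjoint and has norm at most $2$. Let $\varphi$ start from the same vector as $\Phi$, undergo the same fixed unitaries, and otherwise evolve by $\varphi'=T\varphi$. Then $\varphi$ does not depend on $w$, and $\|\varphi\|_0=1$ at all times.

Expand the exponentials of $T$ in power series. The terms of total order $j$ have total norm at most $(2t)^j/j!$ and involve only records of size at most $j$. At any time, the part of $\varphi$ on records of size at least $k$ thus has norm at most
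$$\sum_{j\ge k}\frac{(2t)^j}{j!}\le\sum_{j\ge k}(2ec_1)^j\le\frac1n.$$
The last inequality holds for a small enough universal $c_1$, because $k\ge c_0d/2$.

Let $\varphi_w^{\mathrm b}$ be the part of $\varphi$ on records of size at least $k$ or of $w$-score greater than $s-1$. By orthogonality of components and Lemma 6(c),
$$\mathbb E_w\|\varphi_w^{\mathrm b}\|_0^2\le n^{-2}+n^{-1/3}\le2n^{-1/3}.\tag{12}$$

Put $\Delta_w=\mathsf R_w-\mathsf R_0$. Then
$$\Delta_wv=\frac\theta{\sqrt n}\sum_iw(i)\,E_i^0\big[y_ie_i^\dagger M_iv\big].$$
The $i$-th expectation has $\|\cdot\|_0$-norm at most $\|\Gamma_iv\|_0$. Cauchy–Schwarz and Lemma 6(b) give, respectively,
$$\|\Delta_wv\|_0\le\|v\|_0,\qquad \mathbb E_w\|\Delta_w\varphi\|_0^2\le n^{-1/3}.\tag{13}$$

*Comparison with the true state.* The amount by which $\chi_w\varphi$ fails to satisfy the true evolution equation is
$$\xi_w=Z(B-B^\dagger)\chi_w\varphi-\chi_wT\varphi.$$
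We split it as
$$\xi_w=Z\big[(B-\mathsf A)-(B^\dagger-\mathsf R_w)\big]\chi_w\varphi\;-\;Z\Delta_w\chi_w\varphi\;+\;(T\chi_w-\chi_wT)\varphi.$$

By Lemma 8 and (11), the first term has $\|\cdot\|_w$-norm at most $4\sqrt{(k+1)/n}\,n^{1/24}$.

The other two terms have only components of score at most $s+1$, so (11) applies to them as well. For the second term, (13) gives
$$\|\Delta_w\chi_w\varphi\|_0\le\|\Delta_w\varphi\|_0+\|(1-\chi_w)\varphi\|_0\le\|\Delta_w\varphi\|_0+\|\varphi_w^{\mathrm b}\|_0.$$

For the third term, note that $T\chi_w-\chi_wT$ vanishes on components of size at most $k-1$ and score at most $s-1$. Indeed, $\chi_w$ keeps such a component and also keeps its image under $T$. The third term thus has $\|\cdot\|_0$-norm at most $4\|\varphi_w^{\mathrm b}\|_0$.

Combining these bounds with (10), (12) and (13), we get at every time
$$\big(\mathbb E_w\|\xi_w\|_w^2\big)^{1/2}\le n^{1/24}\Big(4\sqrt{(k+1)/n}+(1+5\sqrt2)\,n^{-1/6}\Big)\le10n^{-1/8}.$$

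Initially $\Phi=\chi_w\varphi$. The true evolution is unitary for every $z$, and $\chi_w$ commutes with the fixed unitaries. So for every $z$, the final distance between $\Phi(z)$ and $(\chi_w\varphi)(z)$ is at most the integral of $\|\xi_w(z)\|$ over time. By Minkowski's inequality and $t\le n^{1/100}$, the final states satisfy
$$\big(\mathbb E_w\|\Phi-\chi_w\varphi\|_w^2\big)^{1/2}\le10tn^{-1/8}\le n^{-1/10}.\tag{14}$$

*The ideal state rarely wins.* Let $\Pi(z)$ be the sum of the $\Pi_o$ with $z\in\mathrm{Win}(o)$. The winning probability is $\mathbb E_w\|\Pi\Phi\|_w^2$. For the truncated ideal state we have
$$\|\Pi\chi_w\varphi\|_w^2=\sum_o\mathbb E_{z\sim\pi_w}\Big[\mathbf 1\{z\in\mathrm{Win}(o)\}\,\|(\chi_w\Pi_o\varphi)(z)\|^2\Big].$$

Call a pair $(o,w)$ *exceptional* if $\pi_w(\mathrm{Win}(o))>\exp(-n^{1/10})$. By (11), the term of an exceptional pair is at most $n^{1/12}\|\Pi_o\varphi\|_0^2$. For each $o$, at most a fraction $16n^{-1/3}$ of the words are exceptional. Since $\sum_o\|\Pi_o\varphi\|_0^2=1$, these terms contribute at most $16n^{-1/4}$ on average over $w$.

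For the other pairs we use a pointwise bound. There are at most $(n+1)^k$ sets $I$ of size at most $k$. For such a set, each value of $(z_i)_{i\in I}$ has $\pi_0$-probability at least $(2n)^{-k}$. By Cauchy–Schwarz, for every $z$,
$$\|(\chi_w\Pi_o\varphi)(z)\|^2\le(2n(n+1))^k\,\|\Pi_o\varphi\|_0^2.$$
By (10), $(2n(n+1))^k=\exp(O(n^{1/50}))$. These pairs therefore contribute at most $\exp(O(n^{1/50})-n^{1/10})\le1/n$.

Hence $\mathbb E_w\|\Pi\chi_w\varphi\|_w^2\le17n^{-1/4}$. Together with (14), this gives
$$\mathbb E_w\|\Pi\Phi\|_w^2\le\big(\sqrt{17}\,n^{-1/8}+n^{-1/10}\big)^2\le4n^{-1/5}.\qquad∎$$

## References

- S. Arunachalam and R. de Wolf. Optimal quantum sample complexity of learning algorithms. *JMLR* 19, 2018.
- C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing* 26(5), 1997.
- G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics* 305, 2002.
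- S. Chatterjee. The quantum learning menagerie (a survey on quantum learning for classical concepts). arXiv:2602.01054, 2026.
- M. Engelund Mathiasen, J. Qian and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.
- E. Farhi and S. Gutmann. Analog analogue of a digital quantum computation. *Physical Review A* 57, 1998.
- G. Głuch and R. Urbanke. Adversarial robustness: What fools you makes you stronger. arXiv:2102.05475, 2021.
- Y. Hamoudi and F. Magniez. Quantum time-space tradeoff for finding multiple collision pairs. *TQC*, 2021.
- S. Hanneke. The optimal sample complexity of PAC learning. *JMLR* 17(38), 2016.
- S. Hanneke, K. G. Larsen and N. Zhivotovskiy. Revisiting agnostic PAC learning. *FOCS*, 2024.
- S. Har-Peled and M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. *Discrete & Computational Geometry* 45(3), 2011.
- M. M. Høgsgaard. Efficient optimal PAC learning. *ALT*, 2025. arXiv:2502.03620.
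- N. Isogai, S. Yoshida and M. Murao. Advantage of sample complexity in quantum PAC learning requires inverse access to state-preparation unitaries. arXiv:2609.38403, 2026.
- Y. Li, P. M. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences* 62(3), 2001.
- W. Salmon, S. Strelchuk and T. Gur. Provable advantage in quantum PAC learning. *COLT*, 2024. arXiv:2309.10887.
- R. E. Schapire. The strength of weak learnability. *Machine Learning* 5, 1990.
- H. U. Simon. An almost optimal PAC algorithm. *COLT*, 2015.
- M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO*, 2019.

## A Proof of Lemma 2

Let $\mu'=\min\{\mu,1\}$, and let $m$ be the largest odd integer with $m\le1/\sqrt{\mu'}$. Then $m\ge1/(3\sqrt{\mu'})$. One *draw* prepares $U|0\rangle$, applies $(m-1)/2$ rounds of amplitude amplification with marked set $A$, and measures. It makes $m$ queries.

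Suppose $0<\mathcal D(A)\le\mu$, and write $\mathcal D(A)=\sin^2\phi$ with $\phi\in(0,\pi/2]$. Amplitude amplification multiplies the marked part of the state by $\sin(m\phi)/\sin\phi$ (Brassard et al., 2002). A draw therefore returns $(x,y)\in A$ with probability $\kappa\mathcal D(x,y)/\mu'$, where
$$\kappa=\mu'\,\frac{\sin^2(m\phi)}{\sin^2\phi}.$$
Since $\phi\le\frac\pi2\sqrt{\mu'}$, we have $m\phi\le\pi/2$. Hence $\frac2\pi m\sin\phi\le\sin(m\phi)\le m\sin\phi$, and so $1/25\le4/(9\pi^2)\le\kappa\le1$. If $\mathcal D(A)=0$, take $\kappa=1$.

Make $N$ independent draws, and let $\hat\nu(B)$ be $\mu'/N$ times the number of draws in $B\cap A$. The total mass of $\hat\nu$ is at most $\mu'$. Apply Lemma 1 to the family $\{B\cap A:B\in\mathcal F\}$ with $p=\eta/(2\mu')$. It gives (2) for
$$N=O\left(\frac{\mu'}{a^2\eta}\big(v\ln(2\mu'/\eta)+\ln(1/\delta)\big)\right).$$
The number of queries is $Nm\le N/\sqrt{\mu'}$, whether or not $\mathcal D(A)\le\mu$. ∎

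## B Proof of Lemma 6

Choose all $n^2$ entries independently. Each is $1$ with probability $\rho/2$, is $-1$ with probability $\rho/2$, and is $0$ otherwise.

Fix $I$ with $|I|\le k$ and signs $y$, and let $S=\sum_{i\in I}y_iw(i)$ for one random word. The power series of $\cosh$ gives $\cosh(40\theta)-1\le\theta^2\cosh40$. Hence
$$\mathbb Ee^{40\theta S}\le\exp(k\rho\theta^2\cosh40)\le e^{d/4}.$$
Since $40\theta(s-1)\ge2d-40\ge d$, we get $\Pr[S>s-1]\le e^{-3d/4}\le1/n$.

Now consider the following quantities:

- the inner product $\langle w,w'\rangle$ for each pair of words, equal or not;
- the correlation $\mathbb E_w[w(i)w(j)]$ for each $i\ne j$;
- the fraction of words with $\sum_{i\in I}y_iw(i)>s-1$, for each $(I,y)$ with $|I|\le k$.

Each is an average of $n$ independent variables in $[-1,1]$. By Hoeffding's inequality, it deviates from its mean by more than $n^{-2/5}$ with probability at most $2\exp(-n^{1/5}/2)$. By (10), there are at most $2n^2+(2n+1)^k=\exp(O(n^{1/50}))$ such quantities. So for some choice of words, none of them deviates by more than $n^{-2/5}$.

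This choice satisfies (a). The words are distinct because $\rho>2n^{-2/5}$. Property (c) holds because $1/n+n^{-2/5}\le n^{-1/3}$. For (b), expanding the square gives
$$\mathbb E_w\Big\|\sum_iw(i)u_i\Big\|^2\le\sum_i\|u_i\|^2+n^{-2/5}\Big(\sum_i\|u_i\|\Big)^2\le(1+n^{3/5})\sum_i\|u_i\|^2\le n^{2/3}\sum_i\|u_i\|^2.\qquad∎$$
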